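# Underdamped Momentum Destroys Incoherence in Warm-Started Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent for Gaussian phase retrieval keeps its error incoherent: the inner products of the error with the $m$ sensing vectors in $\mathbb R^n$ stay $O(\sqrt{\log n})$. We determine, up to constants, how much Polyak or Nesterov momentum this property tolerates in the following regime. The sample size is $m=Kn\log n$, with $K$ between a large constant and $(\log n)^{1-\nu}$ for a fixed $\nu>0$. The step size satisfies $(\log n)^{-2}\le\eta\le c/K$. The start is independent of the data and lies at a small constant distance from the signal and from the line it spans. For momentum $\beta$, let $\gamma=(1-\beta)/\sqrt\eta$. If $\gamma\le c/\sqrt K$, some inner product grows to order at least $\sqrt{m/n}$, which can be nearly $\log n$. If $C/\sqrt K\le\gamma\le2$, both methods stay incoherent and converge linearly. The loss of incoherence comes from a resonance, and it develops in a region where the loss is well conditioned.

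## 1 Introduction

Many nonconvex estimation problems can be solved by gradient methods with no penalty, truncation or projection. A standard explanation is *implicit regularization*: the iterates avoid the badly behaved parts of the landscape on their own. The model case is phase retrieval, in which one recovers $x_*\in\mathbb R^n$ from
$$y_i=(a_i^Tx_*)^2,\qquad i=1,\dots,m.$$
For Gaussian sensing vectors, Ma, Wang, Chi and Chen [13] showed that the error of gradient descent never aligns with any one $a_i$.

Maunu and Molina-Fructuoso [14] state the same property for Polyak and Nesterov momentum. They use spectral initialization, $m\gtrsim n\log n$, step size $\eta\lesssim1/\log n$ and momentum $1-\beta\asymp1/\sqrt{\log n}$. They conclude that momentum costs only constant factors in these estimates, and they expect the result to carry over to other problems.

We ask how far that conclusion extends. At its largest step size, their tuning is within a constant factor of critical damping. With more momentum the iterates oscillate for a long time, as they do under accelerated tuning on an ill-conditioned problem. We show that from a warm start these oscillations push the error toward a sensing vector.

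### 1.1 Outline of Contributions

Our results concern the sample sizes, step sizes and starts described in the abstract. They hold for both kinds of momentum, with probability tending to one. We call $\gamma=(1-\beta)/\sqrt\eta$ the *friction*.

1. If $\gamma\le c\sqrt{n\log n/m}$, then $\max_i|a_i^T(x^t-x_*)|$ reaches $c\sqrt{m/n}$. Leave-one-out proximity fails by the same factor as incoherence (Theorem 1).
2. If $C\sqrt{n\log n/m}\le\gamma\le2$, every iterate is incoherent and convergence is linear (Theorem 2). The threshold is therefore sharp up to constants.
3. We give a Gaussian design of condition number $\kappa$, for any $C\le\kappa\le(\log n)^{1-\nu}$, on which the accelerated tuning rule of [14] loses a factor $\sqrt\kappa$ in incoherence at a sample size $m\asymp\kappa n\log n$ (Corollary 1).

### 1.2 Review of Related Work

Gradient descent on the quartic loss was analyzed in [4]. Its incoherence was proved in [13] for spectral initialization and in [6] for random initialization. The closest work to ours is [14]. The loss is locally strongly convex when $m\gtrsim n\log n$ [3], and local convexity fails when $m=o(n\log n)$ [12]. Our examples lie on the benign side of this boundary.

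Momentum is known to misbehave on specially constructed convex functions. Polyak's method can cycle [10], and Nesterov's method can be exponentially unstable [2]. Our loss is instead a typical sample of the standard random model. The parameter $\eta/(1-\beta)^2=\gamma^{-2}$ also governs the implicit bias of momentum in diagonal linear networks [15].

Our proof borrows two ideas. The first is the cavity expansion, which describes the reaction of the iterates to one sample by the trace of a response matrix [1, 5, 8]. The second is that the frictionless population dynamics form Garnier's integrable system [9]. The quadratic form (3) below is adapted from its first integrals. Related effects in physics are parametric resonance in quartic oscillators [11] and energy localization in nonlinear lattices [7].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The matrix $A$ has rows $a_i^T$, and $z_i=a_i^Tx_*$. Positive constants $c,C$ may change from line to line. Limits are taken as $n\to\infty$, with the parameters $\nu$ and $\rho$ below held fixed.

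## 2 Background

### 2.1 Phase Retrieval

**Assumption 1.** The $a_i$ are i.i.d. $\mathcal N(0,I_n)$. The signal $x_*$ and the start $x^0$ are deterministic, and $\|x_*\|=1$.

By conditioning, this covers any start that is independent of the data. Write $w=x_*^Tx$ and $V=x-wx_*$. The loss and its expectation are
$$f(x)=\frac1{4m}\sum_{i=1}^m\big((a_i^Tx)^2-y_i\big)^2,\qquad F(x)=\tfrac34(\|x\|^2-1)^2+\|V\|^2 .$$
With $k(x)=3\|x\|^2-1$,
$$\nabla F(x)=k(x)x-2wx_*,\qquad \nabla^2F(x)=k(x)I+6xx^T-2x_*x_*^T. \tag{1}$$

### 2.2 Accelerated Methods in Phase Retrieval

Both methods start with $x^{-1}=x^0$. Polyak's method is
$$x^{t+1}=x^t-\eta\nabla f(x^t)+\beta(x^t-x^{t-1}), \tag{P}$$
and Nesterov's method is
$$x^{t+1}=x^t-\eta\nabla f\big(x^t+\beta(x^t-x^{t-1})\big)+\beta(x^t-x^{t-1}). \tag{N}$$
Given Hessian bounds $\mu$ and $L$, the accelerated tuning is
$$\eta=\frac1L,\qquad \beta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}. \tag{2}$$
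Its friction lies between $\sqrt\mu$ and $2\sqrt\mu$. The choice in [14] is $\mu=1/2$ and $L\asymp\log n$.

## 3 A Friction Threshold for Accelerated Gradient Methods

Section 3.1 recalls the properties at issue. Section 3.2 states the theorems and sketches the mechanism. Section 3.3 compares them with [14].

### 3.1 Implicit Regularization

The region of incoherence and contraction consists of the points near $x_*$ that satisfy
$$\max_i|a_i^T(x-x_*)|\le C\sqrt{\log n}. \tag{INC}$$
To keep the iterates there, [13, 14] use the sequences $x^{t,(i)}$ obtained by running the method on $f^{(i)}$, the loss with its $i$th term deleted. Their key estimate is
$$\max_i\|x^t-x^{t,(i)}\|\le C\sqrt{\log n/n}. \tag{LOO}$$
In this paper all of these sequences start at $x^0$.

### 3.2 Incoherence of (P) and (N)

**Assumption 2.** For a fixed $\nu\in(0,1)$, we have $m=Kn\log n$ with $1\le K\le(\log n)^{1-\nu}$. Also $\eta\ge(\log n)^{-2}$ and $\|x^0-x_*\|\le\rho_0$, where $\rho_0$ is a small absolute constant.

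**Theorem 1 (Low friction).** *For every $\rho\in(0,\rho_0]$ there are $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold, that $x^0$ is at distance at least $\rho$ from the line $\mathbb Rx_*$, and that*
$$K\ge C,\qquad \eta\le c/K,\qquad 0\le\gamma\le c/\sqrt K .$$
*Then, with probability $1-o(1)$, each of (P) and (N) has an iterate $t\le C\sqrt{K/\eta}$ with*
$$\max_i|a_i^T(x^t-x_*)|\ge c\sqrt{K\log n},\qquad \max_i\|x^t-x^{t,(i)}\|\ge c\sqrt{\frac{K\log n}{n}}.$$
*Moreover, $\|x^s-x_*\|\le C_0\|x^0-x_*\|$ for all $s\le t$, where $C_0$ is absolute.*

**Theorem 2 (Sufficient friction).** *There are absolute $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold, $\eta\le1/K$, and $C/\sqrt K\le\gamma\le2$. Then, with probability $1-o(1)$, (P) and (N) satisfy, for all $t\ge0$,*
$$\|x^t-x_*\|\le C(1-c\gamma\sqrt\eta)^t\|x^0-x_*\|,\qquad \max_i|a_i^T(x^t-x_*)|\le\sqrt{\log n}.$$

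One weakly measured direction is enough to make the rule (2) choose low friction. For sensing covariance $\Sigma=\mathrm{diag}(1,\dots,1,1/\kappa)$ and a signal with last coordinate zero, the population Hessian at $x_*$ has eigenvalues $6$, $2$ and $2/\kappa$.

**Corollary 1 (Accelerated tuning).** *For every $\rho\in(0,\rho_0]$ there are $c,c',C>0$ with the following property. Let $C\le\kappa\le(\log n)^{1-\nu}$, and draw $m=\lfloor c\kappa n\log n\rfloor$ sensing vectors independently from $\mathcal N(0,\Sigma)$. Let $x_*$ and $x^0$ be as in Theorem 1, with last coordinates zero. Run (P) or (N) with the tuning (2), where $0<\mu\le2/\kappa$ and $\log n\le L\le\log^2n$. Then, with probability $1-o(1)$,*
$$\sup_t\max_i|a_i^T(x^t-x_*)|\ge c'\sqrt{\kappa\log n}.$$

The proofs are in Appendix A. Here is an informal sketch in continuous time and without friction.

1. By (1), every coordinate orthogonal to $x_*$ of the population trajectory solves the same equation $\ddot\xi+k(x)\xi=0$. Let $v$ be the coordinate along the component of $x^0$ orthogonal to $x_*$.
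2. Take the sensing vector $a_i$ most aligned with that component. A leave-one-out expansion shows that $\xi\approx a_i^T(x-x_*)$ solves this equation with an extra restoring force $-(n/m)\xi^3$.
3. Let $W(\xi,\zeta)=\xi\dot\zeta-\dot\xi\zeta$, and let $Q$ be the symmetric bilinear form with
$$Q(\xi,\xi)=\dot\xi^2+\big(\tfrac32\|x\|^2-1\big)\xi^2-\tfrac34W(w,\xi)^2+\tfrac\gamma4\xi\dot\xi+\tfrac{\gamma^2}8\xi^2. \tag{3}$$
The amplitude $p=Q(\xi,v)$ and the Wronskian $b=W(\xi,v)$ satisfy
$$\dot p\approx\tfrac32v^2b,\qquad \dot b\approx\frac nm\cdot\frac{p^3v^4}{Q(v,v)^3}.$$

Both coefficients are nonnegative, so the restoring force *increases* the amplitude. On average $\ddot p\asymp(n/m)p^3$. From $p\asymp\sqrt{\log n}$, this equation blows up in time of order $\sqrt K$, and the approximation remains valid until $p\asymp\sqrt{m/n}$. Friction removes the oscillation in time $1/\gamma$. The threshold is where these two times agree.

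### 3.3 Discussion

For these warm starts, the relation $1-\beta\gtrsim\sqrt\eta$ in [14] cannot be relaxed in a guarantee that covers all $m\gtrsim n\log n$. Suppose $\gamma\to0$ and $(\log n)^{-2}\le\eta\to0$. Theorem 1 applies with
$$K\asymp\min\{\gamma^{-2},\ \eta^{-1},\ (\log n)^{1-\nu}\},$$
and the constants in (INC) and (LOO) diverge. This happens with the momentum of [14] for every step size $1/\log n\ll\eta\ll1$. It also happens with $\eta\asymp1/\log n$ whenever $1-\beta=o(1/\sqrt{\log n})$. For $\eta=1-\beta=1/\log n$ and $K\asymp(\log n)^{1-\nu}$, the inner product reaches order $(\log n)^{1-\nu/2}$.

Hessian bounds do not detect the effect. Lemma 1 below shows that the Hessian has eigenvalues in $[1,7]$ at every iterate before the one found in the proof of Theorem 1. The argument in [14] derives (LOO) from such bounds by estimating the norm of a two-step iteration matrix through its eigenvalues. That matrix has an identity block, so its norm is at least one. We do not rely on that argument.

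Our results have limits. They do not cover spectral initialization from the same samples, and Theorem 1 does not contradict the statement of the main theorem of [14]. Theorem 1 shows a loss of incoherence, not a failure to converge. We prove nothing for $m\ge n\log^2n$.

## 4 Conclusions

Under Assumptions 1 and 2, with small steps and a start at constant distance from the signal's line, momentum loses incoherence below a friction of order $\sqrt{n\log n/m}$. Above that order, and up to friction $2$, it preserves incoherence. Extensions of [14] to ill-conditioned problems must therefore control the oscillations, for example through a more accurate initialization. It remains open whether the effect persists beyond $m\asymp n\log^2n$, and whether it occurs in matrix completion.

## A Proof of Main Theorems

Throughout, $n$ is large and
$$\alpha=m/n,\qquad\delta=\sqrt\eta,\qquad\epsilon_0=\alpha^{-1/2}\log^4\alpha,\qquad N_0=\lfloor\log^3n\rfloor .$$
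Assumption 2 gives $K\epsilon_0\to0$. One step counts as $\delta$ units of time.

Set $\vartheta=0$ for (P) and $\vartheta=1$ for (N). For a sequence $\xi^t$ in a Euclidean space, define
$$\dot\xi^t=\frac{\xi^t-\xi^{t-1}}\delta,\quad \check\xi^t=\xi^t+\vartheta\beta\delta\dot\xi^t,\quad \mathcal D\xi^t=\frac{\dot\xi^{t+1}-\beta\dot\xi^t}\delta,\quad [\xi]_t=\|\xi^t\|+\|\dot\xi^t\|.$$
Both methods then read $\mathcal Dx^t=-\nabla f(\check x^t)$. Note that $\|\check\xi^t\|\le3\max(\|\xi^t\|,\|\xi^{t-1}\|)$. A sequence starts *from rest* if $\xi^0=\xi^{-1}=0$.

Put $h^t=x^t-x_*$, $k_t=k(\check x^t)$ and $P=I-x_*x_*^T$. The *residual* is $e^t=\mathcal Dx^t+\nabla F(\check x^t)$. By (1),
$$\mathcal DV^t+k_t\check V^t=Pe^t. \tag{4}$$
We write $Q_t$ and $W_t$ for the forms of Section 3.2 evaluated at step $t$. For vector arguments, $Q$ is summed over coordinates and $W$ uses tensor products. The *size* of row $j$ at $x$ is $\max(|a_j^Tx|,|z_j|)$.

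For a fixed $i$, a tilde marks the quantities of the leave-one-out run $\tilde x^t=x^{t,(i)}$. Let $H_t$ be the Hessian of $f^{(i)}$ at the point where that run evaluates its gradient at step $t$. Let $t\mapsto R_{t,s}$ be the matrix solution from rest of
$$\mathcal DR^t+H_t\check R^t=\mathbf 1\{t=s\}I.$$
All of these objects are independent of $a_i$.

The following facts hold together with probability $1-o(1)$, by Gaussian tail bounds, the Hanson–Wright inequality and union bounds [16].

- **(G1)** $\|A\|\le2\sqrt m$ and $\max_j\|a_j\|^2\le2n$.
- **(G2)** For all $i\ne j$ and $s,t\le N_0$, we have $|a_i^T\zeta|\le3\sqrt{\log n}\,\|\zeta\|$ for each $\zeta\in\{x_*,\tilde h^t,\tilde V^t,P\tilde e^t,R_{t,s}^Ta_j\}$. Also $|a_i^TR_{t,s}a_i-\operatorname{tr}R_{t,s}|\le\sqrt n\log n\,\|R_{t,s}\|$.
- **(G3)** Call $i$ *exceptional* if $|a_i^T\zeta|>\alpha^{1/4}\|\zeta\|/10$ for $\zeta=x_*$ or for some $\zeta=\tilde x^t$ with $t\le N_0$. There are at most $ne^{-c\sqrt\alpha}$ exceptional rows. This follows from Markov's inequality, since $\sqrt\alpha\gg\log\log n$.
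- **(G4)** In Theorem 1, let $u=V^0/\|V^0\|$. The index $i_*$ maximizing $a_i^Tu$ satisfies $\sqrt{\log n}\le a_{i_*}^Tu\le3\sqrt{\log n}$ and $|z_{i_*}|\le(\log n)^{1/4}$. Here we use that $Au$ and $Ax_*$ are independent.

We work on these events and on the event of Lemma 1. The three lemmas are proved in Section A.4.

**Lemma 1 (Hessian).** *With probability $1-o(1)$, the following holds for all $\|x\|\le2$ and $\tau\ge\log^2\alpha$. Let $S$ be the set of rows of size greater than $\sqrt\tau$ at $x$. Then, for some scalars $c_j$,*
$$\nabla^2f(x)=\nabla^2F(x)+E+\frac1m\sum_{j\in S}c_ja_ja_j^T,\qquad\|E\|\le C(\epsilon_0+\tau/\alpha).$$
*The same holds for each $f^{(i)}$, with $S\setminus\{i\}$ in place of $S$. If all rows have size at most $\sqrt\alpha$ at $x$, then*
$$\|\nabla f(x)-\nabla F(x)\|\le C(\epsilon_0+\tau/\alpha)\|x-x_*\|+C\alpha\sqrt{|S|/n}.$$

**Lemma 2 (Oscillations).** *There is an absolute $\rho_1>0$ such that the following holds. Let $0\le\gamma\le2$ and $\delta,\epsilon\le\rho_1$. Suppose $[h]_s\le\rho_1$ and $\|e^s\|\le\epsilon$ for $s\le t$.*

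*(i) The energy $\mathcal E_s=\frac12\|\dot x^s+\frac\gamma2h^s\|^2+\frac{\gamma^2}8\|h^s\|^2+F(x^s)$ is comparable to $[h]_s^2$ for $s\le t+1$. For $s\le t$,*
$$\mathcal E_{s+1}\le(1-c\gamma\delta+C\delta^2)\mathcal E_s+C\delta\|e^s\|\big([h]_s+\|e^s\|\big).$$

*(ii) Let $v=u^Tx$ for a unit vector $u\perp x_*$. Let the scalar sequence $\xi$ solve $\mathcal D\xi^s+k_s\check\xi^s=g_s$, and put $\beta_s=\beta(1-\vartheta\eta k_s)$. For $s\le t$,*
$$W_{s+1}(\xi,v)=\beta_sW_s(\xi,v)-\delta v^sg_s+O(\delta\epsilon[\xi]_s),$$
$$\begin{aligned}Q_{s+1}(\xi,v)={}&Q_s(\xi,v)-\tfrac32\delta\big(v^s\langle V^s,W_s(V,\xi)\rangle+\xi^s\langle V^s,W_s(V,v)\rangle\big)\\&+\delta\,O\big((\gamma+\delta+\epsilon)[\xi]_s+|g_s|\big).\end{aligned}$$

*(iii) Suppose also that $T\ge\frac12$, $T\ge\min\{(t+1)\delta,1/\gamma\}$ and $\delta T+\epsilon T^2\le\rho_1$. Let $\xi$, with values in a Euclidean space, solve $\mathcal D\xi^s+(k_s+E_s)\check\xi^s=g_s$ from rest, where $\|E_s\|\le\epsilon$. Then, for $s\le t+1$,*
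$$[\xi]_s\le CT^2\max_{r<s}\|g_r\|,\qquad\|W_s(V,\xi)\|\le CT\max_{r<s}\|g_r\|.$$

We say that matrices $B_0,\dots,B_t$ have *gain* at most $\mathcal L$ if every solution from rest of $\mathcal D\xi^s+B_s\check\xi^s=g_s$ satisfies $\max_{s\le t+1}\|\xi^s\|\le\mathcal L\max_{s\le t}\|g_s\|$.

**Lemma 3 (Leave one out).** *There is an absolute $C_1$ such that the following holds. Let $t<N_0$, $\log^2\alpha\le\tau'\le\tau\le\alpha$ and $\epsilon\ge C_1(\epsilon_0+\tau'/\alpha)$. Assume the hypotheses of Lemma 2(iii), together with the following.*

*(a) At each $\check x^s$ with $s\le t$, all rows have size at most $\sqrt\tau-1$, and all but $ne^{-c\sqrt\alpha}$ rows have size at most $\sqrt{\tau'}-1$.*

*(b) All matrices $B_0,\dots,B_t$ with $\|B_s-\nabla^2F(\check x^s)\|\le C_1(\epsilon_0+\tau/\alpha)$ have gain at most $\mathcal L=e^{O(\sqrt K)}$.*

*Fix any $i$, and put*
$$\varphi_s=\alpha^{-1}\big((a_i^T\check x^s)^2-z_i^2\big)a_i^T\check x^s,\qquad\Phi_s=\max_{r<s}|\varphi_r|.$$
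*There is a scalar sequence $\psi$ from rest such that, for $s\le t+1$,*
$$\|x^s-\tilde x^s\|\le n^{-0.4},\qquad a_i^T(x^s-\tilde x^s)=\psi^s+o(1),\qquad|\psi^s|\le CT^2\Phi_s,$$
*and, for $s\le t$,*
$$|\mathcal D\psi^s+k_s\check\psi^s+\varphi_s|\le C\epsilon T^2\Phi_s.$$

### A.1 Proof of Theorem 1

We use small constants $\lambda,\theta_1,\theta$ and large constants $C_2,C_3$. They depend only on $\rho$ and are fixed in Step 3, with $\theta\le1/10$. Put
$$T=C_3\sqrt K,\qquad N=\lfloor T/\delta\rfloor<N_0,\qquad\epsilon=C\epsilon_0.$$
Then $\epsilon T^2\to0$. By the choice of $c$ in the theorem, $(\gamma+\delta)T\le\lambda$.

Let $t^\dagger$ be the first step with $\|Ah^t\|_\infty>\theta\sqrt\alpha$. For large $K$, (G2) gives $t^\dagger>0$. We will show that $t^\dagger\le N$.

**Step 1: the lemmas apply up to step $\min(t^\dagger,N)$.** We prove by induction, up to and including that step, that
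$$[h]_s\le C_0\|h^0\|,\qquad|a_i^Tx^s|\le\alpha^{1/4}/4\ \text{ for all nonexceptional }i. \tag{5}$$
This holds at $s=0$. Suppose it holds for $s\le t<\min(t^\dagger,N)$.

Hypothesis (a) then holds with $\tau=\alpha$ and $\tau'=\sqrt\alpha$, by (G2), (G3) and the definition of $t^\dagger$. Lemma 1 at level $\sqrt\alpha$ gives $\|e^s\|\le\epsilon$ for $s\le t$. Lemma 2(i) gives
$$\mathcal E_{t+1}\le e^{C\delta T}(\mathcal E_0+C\epsilon T)\le2\mathcal E_0 .$$
This proves the first part of (5) at $t+1$ with an absolute $C_0$. We take $\rho_0\le\rho_1/C_0$.

The matrices in (b) have bounded norm, so their gain is at most $e^{CT}$. Lemma 3 therefore applies. For a nonexceptional row, $\Phi_{t+1}\le\alpha^{-1/4}$, and so
$$|a_i^Tx^{t+1}|\le\alpha^{1/4}/5+CT^2\alpha^{-1/4}+o(1)\le\alpha^{1/4}/4.$$
Here we used $T^2=o(\sqrt\alpha)$. This completes the induction.

Suppose now, for a contradiction, that $t^\dagger>N$. In Steps 2 and 3, unnamed constants depend only on $\rho$.

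**Step 2: the oscillation persists.** Let $v=u^Tx$ and $q=V-vu$. By (4), $q$ starts from rest and is driven by a force of norm at most $\epsilon$. Lemma 2(iii) gives
$$[q]_t=o(1),\qquad\|W_t(V,v)\|=\|W_t(q,v)\|\le\|W_t(V,q)\|\le C\epsilon T. \tag{6}$$
Lemma 2(ii) with $\xi=v$ now gives $|Q_t(v,v)-Q_0(v,v)|\le C\lambda+o(1)$. The form $Q_t$ is uniformly positive definite, as shown in the proof of Lemma 2. Since $v^0\ge\rho$, for small $\lambda$ we have $Q_t(v,v)\asymp1$ and $[v]_t\asymp1$ for all $t\le N$.

Both $v$ and $\dot v$ change by $O(\delta)$ per step. When $|v|$ is small, $|\dot v|$ is bounded below. Hence $|v|\ge c$ on a fixed fraction of each unit time interval. Also $|v|\le1$. For consecutive steps of total duration $\ell$, it follows that
$$\sum\delta(v^t)^2\ge\sum\delta(v^t)^4\ge c(\ell-2). \tag{7}$$

**Step 3: one row focuses.** Take $i=i_*$ and define $\xi^t=a_i^T\tilde V^t+\psi^t$. By Lemma 3 and (G4), both $a_i^Tx^t$ and $a_i^Th^t$ equal $\xi^t+o(\sqrt{\log n})$.

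The two runs differ by at most $n^{-0.4}$, and $\eta^{-1}\le\log^2n$. Thus $\|\tilde e^t\|\le2\epsilon$ and $|k_t-\tilde k_t|\le\epsilon$. Apply (4) to the leave-one-out run, and use (G2) and Lemma 3. For $t<N$,
$$\mathcal D\xi^t+k_t\check\xi^t=-\varphi_t+O\big(\epsilon\sqrt{\log n}+\epsilon T^2\Phi_t\big). \tag{8}$$

Put $p_t=Q_t(\xi,v)$ and $b_t=W_t(\xi,v)$. Then $p_0\asymp\sqrt{\log n}$, $b_0=0$, and
$$(\xi^t,\dot\xi^t)=\frac{p_t}{Q_t(v,v)}(v^t,\dot v^t)+O(|b_t|). \tag{9}$$
Indeed, the remainder is $Q_t$-orthogonal to $(v^t,\dot v^t)$, and its determinant with that vector is $b_t$.

Let $\Lambda_j=2^jp_0$, and let $J$ be the largest index with $\Lambda_J\le\theta_1\sqrt\alpha$. Such an index exists for large $K$. Let $t_j$ be the first step with $p_t\ge\Lambda_j$. *Stage $j$* consists of the steps $t_j\le t<t_{j+1}$, and $p_t<2\Lambda_j$ on it. Put $T_j=C_2\sqrt\alpha/\Lambda_j$, and choose $C_3$ so that $2\sum_jT_j\le T$.

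We claim that each step $t$ of a stage $j\le J$ satisfies
$$\ell:=\delta(t-t_j)\le T_j,\qquad p_t\ge\Lambda_j/2,\qquad|b_t|\le\lambda\Lambda_j. \tag{10}$$
Assume this for all earlier steps. Each stage $l\le j$ has then lasted at most $2T_l$, so $t\le N$.

Consider an earlier step $r$ in stage $l$. By (9), (10) and $\delta\le\lambda$,
$$\varphi_r=\frac1\alpha\left(\frac{p_r^3(v^r)^3}{Q_r(v,v)^3}+O(\lambda\Lambda_l^3)\right).$$
In particular $\Phi_r\le C\Lambda_l^3/\alpha$. Since $\Lambda_l^2/\alpha\ge c/K\gg\epsilon$, both $\epsilon[\xi]_r$ and the error in (8) are $o(\Lambda_l^3/\alpha)$. By (6) and (9),
$$\langle V^r,W_r(V,\xi)\rangle=-v^rb_r+\langle q^r,W_r(q,\xi)\rangle=-v^rb_r+O(\epsilon T\Lambda_l)+o(1)|b_r|.$$
Lemma 2(ii) therefore gives
$$b_{r+1}=\beta_rb_r+\frac\delta\alpha\left(\frac{p_r^3(v^r)^4}{Q_r(v,v)^3}+O(\lambda\Lambda_l^3)\right), \tag{11}$$
$$p_{r+1}=p_r+\tfrac32\delta(v^r)^2b_r+\delta\,O\left(o(1)|b_r|+\frac{\lambda\Lambda_l}T+\frac{\Lambda_l^3}\alpha\right). \tag{12}$$

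Every product of consecutive $\beta_r$ with $r<N$ lies in $[1/2,1]$. Sum (11), and use (7) on each stage. For small $\lambda$, a stage $l$ of duration $\ell_l$ contributes at least $(c\ell_l-C)\Lambda_l^3/\alpha$. Its contribution is at most $C\ell_l\Lambda_l^3/\alpha$ in absolute value. The levels grow geometrically, so
$$b_t\ge(c\ell-C)\frac{\Lambda_j^3}\alpha,\qquad|b_t|\le CC_2\frac{\Lambda_j^2}{\sqrt\alpha}\le CC_2\theta_1\Lambda_j. \tag{13}$$
The corresponding bounds hold at the earlier steps of stage $j$. Insert them into (12) and sum over that stage, applying (7) to the second half of the elapsed time. For a constant $c_2>0$ this gives
$$\frac{p_t}{\Lambda_j}\ge1+c_2\frac{\ell^2\Lambda_j^2}\alpha-C(\lambda+C_2\theta_1)-o(1). \tag{14}$$

Take $C_2=\max\{1,\sqrt{2/c_2}\}$. Then take $\lambda$ small, and $\theta_1\le\lambda$ so small that $CC_2\theta_1\le\lambda$. The negative terms in (14) now total at most $1/2$. Thus $p_t\ge\Lambda_j/2$, and $p_t<2\Lambda_j$ forces $\ell\le T_j$. Together with (13), this proves (10). In particular, stage $J$ ends by step $N$.

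By (12), $p$ changes by at most $C\delta\lambda\Lambda_J$ per step. For small $\lambda$, stage $J$ therefore lasts at least three time units. By (7), it contains a step with $|v^t|\ge c$. At that step, (9) gives
$$|a_i^Th^t|\ge(c-C\lambda)\Lambda_J\ge c_3\theta_1\sqrt\alpha .$$
Choosing $\theta<c_3\theta_1$ contradicts $t^\dagger>N$.

**Step 4: conclusion.** Take $t=t^\dagger\le N$ and a row $i$ with $|a_i^Th^t|>\theta\sqrt\alpha$. Step 1 gives the locality bound and $\|\tilde h^t\|\le1$. By (G1) and (G2),
$$\|x^t-x^{t,(i)}\|\ge\frac{\theta\sqrt\alpha-3\sqrt{\log n}}{\sqrt{2n}}\ge c\sqrt{\alpha/n}$$
for large $K$. ∎

### A.2 Proof of Theorem 2

Take $\tau=\tau'=49\log n$, $\epsilon=C/K$ and $T=1/\gamma$. Making the constant in the theorem large makes $K$ large and $\delta T+\epsilon T^2$ as small as we wish.

We prove by induction that
$$\|Ah^s\|_\infty\le\sqrt{\log n},\qquad\mathcal E_s\le(1-c\gamma\delta)^s\mathcal E_0.$$
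The base case follows from (G2). Suppose the bounds hold for $s\le t$. All rows then have size at most $6\sqrt{\log n}$ at $\check x^s$. Lemma 1 gives $\|e^s\|\le\epsilon[h]_s$, and Lemma 2(i) gives the energy bound at $t+1$.

If $t\ge N_0$, this implies $\|h^{t+1}\|\le1/n$, since $\gamma\delta\ge(\log n)^{-3/2}$. Incoherence then follows from (G1).

If $t<N_0$, we use Lemma 3. Hypothesis (a) is clear. For (b), let $H_*=\nabla^2F(x_*)$, so that
$$\|B_s-H_*\|\le C/K+C(1-c\gamma\delta)^{s/2}.$$
For a solution of $\mathcal D\xi^s+B_s\check\xi^s=g_s$, define the norm
$$\mathcal M_s=\Big(\tfrac12\|\dot\xi^s+\tfrac\gamma2\xi^s\|^2+\tfrac{\gamma^2}8\|\xi^s\|^2+\tfrac12\langle\xi^s,H_*\xi^s\rangle\Big)^{1/2}.$$
The computation of Lemma 2(i), applied to this quadratic energy, gives
$$\mathcal M_{s+1}\le\big(1-c\gamma\delta+C\delta^2+C\delta\|B_s-H_*\|\big)\mathcal M_s+C\delta\|g_s\|.$$
The gain is therefore at most $C\gamma^{-1}e^{C/\gamma}=e^{O(\sqrt K)}$.

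Finally, $\Phi_{t+1}\le C\sqrt{\log n}/K$ for every row. Lemma 3 and (G2) give
$$|a_i^Th^{t+1}|\le\Big(C\rho_0+\frac C{\gamma^2K}\Big)\sqrt{\log n}+o(1)\le\sqrt{\log n}.\qquad∎$$

### A.3 Proof of Corollary 1

Replace the variable $x$ by $\Sigma^{1/2}x$. The sensing vectors become standard Gaussian, while $x_*$, $x^0$ and the inner products $a_i^T(x^t-x_*)$ are unchanged. The iteration becomes $\mathcal Dx^t=-\Sigma\nabla f(\check x^t)$.

We have $K\le c\kappa$, $\gamma\le3/\sqrt\kappa$ and $\eta K\to0$. For small $c$ and large $\kappa$, the parameter conditions of Theorem 1 hold and $T^2/\kappa$ is small. Its proof uses the iteration in two places.

The first is the residual bound in Step 1. Lemma 1 still gives $\|\nabla f(\check x^s)-\nabla F(\check x^s)\|\le\epsilon$ for $s\le t$. The last coordinate $\chi$ starts from rest and satisfies $|\mathcal D\chi^s|\le C(|\check\chi^s|+\epsilon)/\kappa$. Summing twice gives
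$$\max_{s\le t+1}|\chi^s|\le\frac{CT^2}\kappa\Big(\max_{s\le t}|\chi^s|+\epsilon\Big).$$
Hence $|\chi^s|\le\epsilon$. Since $\|(I-\Sigma)\nabla F(\check x^s)\|\le C|\check\chi^s|$, we obtain $\|e^s\|\le C\epsilon$, which suffices.

The second is Lemma 3. In the definitions of $R_{t,s}$ and of the matrix $M$ in its proof, replace $H_s$ by $\Sigma H_s$ and the force $I$ by $\Sigma$. The matrices $\Sigma H_s$ are bounded, so their gain is still at most $e^{CT}$. The Taylor remainder is multiplied by $\Sigma$, which has norm one. Both $\Sigma H_s-H_s$ and $\Sigma-I$ have rank at most one, so the rank bound in that proof increases by at most $2N_0$. The conclusions of Lemma 3 are unchanged.

The proof of Theorem 1 thus applies with $K\asymp\kappa$. ∎

### A.4 Proofs of the Lemmas

**Proof of Lemma 1.** Let $R=\log\alpha$. For $\|x\|\le2$ and a unit vector $y$, put $X_j=(a_j^Tx)^2$, $Y_j=(a_j^Ty)^2$ and $Z_j=\min(X_j,R^2)\min(Y_j,R^2)$. Then
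$$0\le\min(X_j,\tau)Y_j-Z_j\le\tau Y_j\mathbf 1\{Y_j>R^2\}+R^2X_j\mathbf 1\{X_j>R^2\}. \tag{15}$$

Write the product $Z_j$ as a difference of two squares. Symmetrization and two applications of the contraction principle give
$$\mathbb E\sup_{x,y}\Big|\frac1m\sum_jZ_j-\mathbb EZ_1\Big|\le CR^3\alpha^{-1/2}.$$
By the bounded differences inequality, the supremum is at most $C\epsilon_0$ with probability at least $1-e^{-n}$. Also $\mathbb EZ_1$ differs from $\|x\|^2+2(x^Ty)^2$ by at most $Ce^{-cR^2}\le\epsilon_0$.

For the right side of (15), let $\Psi(x)=\|(|Ax|-R/2)_+\|$, with the operations taken entrywise. This function is convex in $x$. The ball of radius $2$ lies in the convex hull of at most $5^n$ points of norm at most $4$. At each such point, $\Psi$ is a $4$-Lipschitz function of the entries of $A$, with mean at most $C\sqrt me^{-cR^2}\le\sqrt n$. Gaussian concentration and a union bound give $\Psi\le C\sqrt n$ on the ball, with probability at least $1-e^{-n}$. Hence
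$$\frac1m\sum_jX_j\mathbf 1\{X_j>R^2\}\le\frac{4\Psi(x)^2}m\le\frac C\alpha,$$
and likewise for $Y_j$. We conclude that
$$\Big\|\frac1m\sum_j\min(X_j,\tau)a_ja_j^T-\|x\|^2I-2xx^T\Big\|\le C(\epsilon_0+\tau/\alpha).$$

Apply this at $x$ and at $x_*$ in $\nabla^2f(x)=\frac1m\sum_j(3X_j-z_j^2)a_ja_j^T$. This gives the decomposition, with $c_j=3(X_j-\tau)_+-(z_j^2-\tau)_+$. Deleting one clipped term changes $E$ by $O(\tau/\alpha)$, by (G1).

For the gradient, integrate along the segment from $x_*$ to $x$. Rows outside $S$ have size at most $\sqrt\tau$ on the whole segment. The rows in $S$ contribute at most $Cm^{-1}\|A\|\alpha^{3/2}\sqrt{|S|}\le C\alpha\sqrt{|S|/n}$. ∎

**Proof of Lemma 2.** One step of $(x,\dot x)$ agrees with an Euler step of length $\delta$ for
$$\ddot x=-\gamma\dot x-\nabla F(x),$$
up to an error $O(\delta^2[h]_s+\delta\|e^s\|)$. In particular $[h]_{t+1}\le2\rho_1$. Along this differential equation,
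$$\dot{\mathcal E}=-\tfrac\gamma2\big(\|\dot x\|^2+\langle h,\nabla F(x)\rangle\big).$$
Near $x_*$, both $F(x)$ and $\langle h,\nabla F(x)\rangle$ are comparable to $\|h\|^2$. Taylor's theorem gives (i).

The equation $\mathcal D\xi^s+k_s\check\xi^s=g_s$ says that
$$\dot\xi^{s+1}=\beta_s\dot\xi^s-\delta k_s\xi^s+\delta g_s,\qquad\xi^{s+1}=\xi^s+\delta\dot\xi^{s+1}.$$
If $\zeta$ solves the same equation with force $g'$, we have the exact identity
$$W_{s+1}(\xi,\zeta)=\beta_sW_s(\xi,\zeta)+\delta(\xi^sg_s'-g_s\zeta^s). \tag{16}$$
With (4), this gives the first formula of (ii).

Next, differentiate (3) along the differential equation for $x$ together with $\ddot\xi=-\gamma\dot\xi-k\xi$. Since $\ddot w=-\gamma\dot w-(k-2)w$,
$$\tfrac d{dt}W(w,\xi)=-\gamma W(w,\xi)-2w\xi .$$
Direct differentiation also gives
$$\tfrac d{dt}\Big(\dot\xi^2+(\tfrac32\|x\|^2-1)\xi^2\Big)=-2\gamma\dot\xi^2-3\xi\big(wW(w,\xi)+\langle V,W(V,\xi)\rangle\big),$$
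$$\tfrac d{dt}\Big(\tfrac\gamma4\xi\dot\xi+\tfrac{\gamma^2}8\xi^2\Big)=\tfrac\gamma4(\dot\xi^2-k\xi^2).$$
The terms $w\xi W(w,\xi)$ cancel, and we obtain
$$\tfrac d{dt}Q(\xi,\xi)=-3\xi\langle V,W(V,\xi)\rangle-\gamma\Big(\tfrac74\dot\xi^2-\tfrac32W(w,\xi)^2+\tfrac k4\xi^2\Big). \tag{17}$$
At $(x,\dot x)=(x_*,0)$, the last bracket equals $\frac14\dot\xi^2+\frac12\xi^2$, and
$$Q(\xi,\xi)=\tfrac14(\dot\xi+\tfrac\gamma2\xi)^2+(\tfrac12+\tfrac{\gamma^2}{16})\xi^2.$$
For small $\rho_1$, both forms are therefore uniformly positive definite when $[h]\le2\rho_1$.

The coefficients of $Q$ are polynomials in $(x,\dot x)$. When $g_s=0$, Taylor's theorem shows that the increment of $Q(\xi,\xi)$ is $\delta$ times the right side of (17), up to $O(\delta(\delta+\epsilon)[\xi]_s^2)$. A force changes the next state by $O(\delta\|g_s\|)$. Polarization now gives the second formula of (ii).

For (iii), put $U_s=Q_s(\xi,\xi)^{1/2}\asymp[\xi]_s$ and $J_s=\|W_s(V,\xi)\|$. Treat $-E_s\check\xi^s$ as an additional force. By (16), (17) and the triangle inequality,
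$$U_{s+1}\le(1-c\gamma\delta)U_s+C\delta\big((\delta+\epsilon)U_s+J_s+\|g_s\|\big),$$
$$J_{s+1}\le(1-\gamma\delta)J_s+C\delta\big(\epsilon U_s+\|g_s\|\big).$$
We have $\sum_{s\le t}\delta(1-c\gamma\delta)^s\le CT$. The running maxima thus satisfy
$$\bar U\le CT\big((\delta+\epsilon)\bar U+\bar J+\bar g\big),\qquad\bar J\le CT(\epsilon\bar U+\bar g).$$
Since $\delta T+\epsilon T^2$ is small, $\bar U\le CT^2\bar g$ and $\bar J\le CT\bar g$. ∎

**Proof of Lemma 3.** Put
$$d^s=x^s-\tilde x^s,\qquad M^s=-\sum_{r<s}R_{s,r}\varphi_r,\qquad\hat d^s=M^sa_i/n.$$
By (a), $|\varphi_r|\le\sqrt\alpha$. We first prove by induction that, for $s\le t+1$,
$$\|\hat d^s\|\le n^{-0.48},\qquad\max_{j\ne i}|a_j^T\hat d^s|\le n^{-0.48},\qquad\|d^s-\hat d^s\|\le n^{-0.9}. \tag{18}$$
By (G1), these bounds imply $\|d^s\|\le n^{-0.4}$ and $\max_{j\ne i}|a_j^Td^s|\le n^{-0.3}$.

Suppose (18) holds through step $s\le t$. By (a), every row $j\ne i$ has size at most $\sqrt\tau$ at the points where $H_0,\dots,H_s$ are evaluated. Lemma 1 and (b) show that these matrices have gain at most $\mathcal L=n^{o(1)}$. Hence $\|R_{s+1,r}\|\le\mathcal L$. By (G1) and (G2), the first two quantities in (18) are at most $n^{-1/2+o(1)}$ at step $s+1$.

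The difference $d-\hat d$ solves the recursion with matrices $H_r$ from rest. Its force is, up to sign, the Taylor remainder of $\nabla f^{(i)}$. For $r\le s$, this remainder has norm at most
$$\frac{C\sqrt\alpha\,\|A\|}m\Big(\sum_{j\ne i}(a_j^T\check d^r)^4\Big)^{1/2}\le C\sqrt{\frac\alpha m}\big(\sqrt m\,n^{-0.96}+mn^{-1.8}\big)\le n^{-0.95}.$$
Here we split $d=\hat d+(d-\hat d)$, and used the entrywise bound for the first part and the Euclidean bound for the second. Multiplying by $\mathcal L$ proves (18) at step $s+1$.

By (18) and (G2),
$$a_i^Td^s=\tfrac1n\operatorname{tr}M^s+o(1).$$

Now apply Lemma 1 at level $\tau'$, together with (1) and (a). For $s\le t$ it gives
$$H_s=k_sI+E_s+L_s,\qquad\|E_s\|\le\epsilon,\qquad\operatorname{rank}L_s\le r_0:=ne^{-c\sqrt\alpha}+2 .$$
Let $G$ solve $\mathcal DG^s+(k_s+E_s)\check G^s=-\varphi_sI$ from rest, and put $\psi^s=\frac1n\operatorname{tr}G^s$. Apply Lemma 2(iii) in the space of matrices with the Euclidean norm $\|\cdot\|_F/\sqrt n$. It gives $[G]_s\le CT^2\Phi_s$ in that norm. Taking traces yields the two stated bounds on $\psi$.

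Finally, $M-G$ solves the recursion with matrices $k_s+E_s$ and forces $-L_s\check M^s$. Each force has rank at most $r_0$. By superposition, $M^s-G^s$ has rank at most $N_0r_0$. The Cauchy–Schwarz inequality gives
$$\tfrac1n|\operatorname{tr}(M^s-G^s)|\le\sqrt{\frac{N_0r_0}n}\,(\mathcal L+CT^2)\sqrt\alpha=o(1).$$
The last step uses $\log\mathcal L=O(\sqrt K)$, $\sqrt\alpha=\sqrt{K\log n}$ and $T\le1/\delta\le\log n$. Thus $a_i^Td^s=\psi^s+o(1)$. ∎
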